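\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Mz}{\mathbb{M}}
\newcommand{\rz}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[CLSI for subordinated sub-Laplacians]{A short proof of the complete logarithmic Sobolev inequality for subordinated sub-Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Junge and LaRacuente showed that the powers $\Delta_X^\theta$, $0<\theta<1$, of a H\"ormander sub-Laplacian on a compact Riemannian manifold without boundary satisfy a gradient condition, and hence a modified logarithmic Sobolev inequality for matrix valued functions of every size. We give a short proof, including the heat kernel bound on which the result depends. It uses neither derivations and Hilbert modules nor the theory of subelliptic operators. We also recover their concentration inequality and their density theorem for self-adjoint generators on matrix algebras.
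\end{abstract}

\maketitle

\section{Introduction}

Logarithmic Sobolev inequalities link the geometry of a space to the speed at which a diffusion on it loses entropy. Following Gross \cite{Gr} and Bakry and \'Emery \cite{BE}, they are usually studied through a Markov semigroup and its gradient form. Otto and Villani \cite{OV} showed that they imply Talagrand's transport inequality, and with it concentration of measure. Quantum information theory asks for the same inequalities for functions with values in matrices, with constants independent of the matrix size. The classical proofs do not carry over, because they rely on the lemma of Rothaus, which fails for such functions \cite[Section 7.5]{GJL}.

Gao, Junge and LaRacuente \cite{GJL} overcame this by comparing gradient forms. Let $T_t=e^{-tA}$ be a self-adjoint Markov semigroup on a finite von Neumann algebra $(M,\tau)$, and let $E$ be the conditional expectation onto its fixed points. The gradient form, the Fisher information and the relative entropy are
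\begin{gather*}
 2\Gamma_A(x,y)=A(x^*)y+x^*A(y)-A(x^*y),\\
 \I_A(\rho)=\tau(A(\rho)\ln\rho),\qquad D(\rho\|\sigma)=\tau(\rho\ln\rho-\rho\ln\sigma).
\end{gather*}
In the terminology of \cite{GJL}, $A$ satisfies $\la$-$\Gamma\E$ if $\Gamma_A-\la\Gamma_{I-E}$ is completely positive. It satisfies $\la$-FLSI if $\la D(\rho\|E\rho)\le \I_A(\rho)$, and $\la$-CLSI if $A\ten id_{\Mz_n}$ satisfies $\la$-FLSI for every $n$.

Now let $\M$ be a compact Riemannian manifold of dimension $d\ge1$ without boundary, with normalized volume $\mu$. Smooth real vector fields $X=\{X_1,\dots,X_r\}$ form a \emph{H\"ormander system of step $l$} if the brackets $[X_{j_1},[X_{j_2},\dots,X_{j_k}]]$ of length $k\le l$ span every tangent space. Put $\Delta_X=\sum_jX_j^*X_j$ and $S_t=e^{-t\Delta_X}$. Our subject is the main theorem of \cite{GJL} (Theorems 1.3 and 4.4 there).

\begin{theorem}\label{main}
Let $X$ be a H\"ormander system of step $l$ on a compact $d$-dimensional Riemannian manifold without boundary.
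\begin{enumerate}
\item[i)] There is a constant $C$ such that $\|S_t\|_{1\to\infty}\le Ct^{-dl/2}$ for $0<t\le1$. The return time
\[ t_0=\inf\{t>0:\|S_t-E\|_{1\to\infty}\le 1/2\} \]
is finite and positive.
\item[ii)] For $0<\theta<1$ the generator $\Delta_X^\theta$ satisfies $\la$-$\Gamma\E$ and $\la$-CLSI with
\[ \la=\tfrac12(1-\theta)\,t_0^{-\theta}. \]
So does $\Delta_X^\theta\ten id_R$, for every von Neumann algebra $R$ with a normal faithful tracial state.
\end{enumerate}
\end{theorem}

The constant stated in \cite{GJL} is $c_0\theta^2(1-\theta)t_0^{-\theta}$. Part i) is stated there for the completely bounded norm, which equals the norm because the range is commutative.

Let us describe the existing proofs. The one in \cite{GJL} has three steps. The implication from $\Gamma\E$ to CLSI uses a derivation with values in a larger von Neumann algebra, Hilbert $W^*$-modules and double operator integrals. The passage from the return time to $\Gamma\E$ uses module bases. Part i) is deduced from the Rothschild--Stein estimate \cite{RS} and Varopoulos' theorem \cite{VSC}. Since then CLSI has been obtained from curvature bounds \cite{LJL,BGJ}, and for all self-adjoint generators on matrix algebras \cite{GR}. Gao, Junge, LaRacuente and Li \cite{GJLL} deduced it from a finite return time alone, which covers even $\theta=1$. Their argument uses data processing and the Bogoliubov--Kubo--Mori metric, and takes the heat kernel bounds from the literature. It concerns CLSI and does not give the stronger condition $\Gamma\E$. The recent criteria of \cite{GW,LWW} also concern entropy decay, in finite dimension or finite index.

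We replace each of the three steps by a direct calculation:
\[
 \text{brackets}\ \overset{\ref{nash}}{\Longrightarrow}\
 \text{Nash}\ \overset{\S\ref{end}}{\Longrightarrow}\
 2S_s\ge E\ \overset{\ref{split}}{\Longrightarrow}\
 \Gamma\E\text{ for }\Delta_X^\theta\ \overset{\ref{clsi}}{\Longrightarrow}\
 \text{CLSI}.
\]
The last arrow comes from an identity (Lemma \ref{res}) which writes $\I_A(\rho)$ as an integral of values of the quadratic form defined by $\Gamma_A$. The arguments of the form are powers $(\rho+s)^{\pm1/2}$ and do not depend on $A$. So an inequality between gradient forms passes to the Fisher informations by integration. For the third arrow, we observe that $\Delta_X^\theta-\la(I-E)$ is a positive superposition of operators $I-Q$ with $Q$ a Markov map. For the first two, we average a function over a small cube swept out by the flows of the $X_j$.

Apart from calculus and spectral theory, the proof quotes only basic facts on Dirichlet forms and subordination, the Schwarz inequality for completely positive maps, and the positivity of relative entropy. It does not reach $\theta=1$, where $\Gamma\E$ fails already on the circle \cite{GJL}.

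Most ingredients are old. The overall plan, and the use of the linearity of $A\mapsto\Gamma_A$, are those of \cite{GJL}. The inequality for $I-E$ is due to Bardet and Rouz\'e \cite{Ba,BR}. Splitting a multiple of $E$ off a Markov map is Doeblin's device; see \cite{GJLL,Hi} for quantum versions. We have not seen Lemma \ref{res} in print, but its test families are of the kind that define conditional complete positivity \cite{Ev}, and it refines the positivity of entropy production \cite{Sp}. Commutators of flows go back to Chow and Rashevskii. They were used for regularity and Poincar\'e inequalities in \cite{Ho,NSW,LM,MM}, and Section \ref{flows} is a stripped-down form of that method. Deriving Nash inequalities from averages is the pseudo-Poincar\'e technique \cite{SC2}, and Section \ref{end} follows Nash \cite{Na} and Saloff-Coste \cite{SC}.

Sections 2 to 4 contain the proof of Theorem \ref{main}, followed by its version for group representations. Sections 5 and 6 give short proofs of two applications from \cite{GJL}, the density theorem and Talagrand's inequality.

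\section{Fisher information from gradient forms}

\subsection{Gradient forms}
Let $\tau$ be a normal faithful tracial state on $M$. A \emph{Markov map} is a normal unital completely positive map $Q:M\to M$ with $\tau(Q(x)y)=\tau(xQ(y))$. A \emph{generator} is the positive operator $A$ on $L_2(M)$ associated with a strongly continuous semigroup $T_t=e^{-tA}$ of Markov maps. The conditional expectation $E$ onto the fixed point algebra $N$ is the orthogonal projection onto $\ker A$. It satisfies $T_tE=ET_t=E$, and $I-E$ is also a generator.

We work on $\A=M\cap\dom(A^{1/2})$. This is a unital $*$-algebra. If $x=x^*\in\A$ and $F$ is a real $L$-Lipschitz function on the spectrum of $x$, then
\begin{equation}\label{lip}
 F(x)\in\A,\qquad \|A^{1/2}F(x)\|_2\le L\|A^{1/2}x\|_2;
\end{equation}
see \cite{DL}. For $a,b,x\in\A$ we read $\tau(aA(x)b)$ as $\langle A^{1/2}((ba)^*),A^{1/2}x\rangle$, so that $\tau(A(x)y)=\tau(xA(y))$ on $\A$. We write $\Gamma\ge_{cp}0$ if
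\[ \sum_{j,k}\tau\big(y_j^*\,\Gamma(x_j,x_k)\,y_k\big)\ge0 \]
for all finite families $x_j,y_j\in\A$. When the $\Gamma(x_j,x_k)$ belong to $L_1(M)$, this says that the matrix $[\Gamma(x_j,x_k)]$ is positive.

\begin{defi}[\cite{GJL}]
Let $\la>0$. The generator $A$ satisfies $\la$-$\Gamma\E$ if $\Gamma_A-\la\Gamma_{I-E}\ge_{cp}0$. It satisfies $\la$-FLSI if $\la D(\rho\|E\rho)\le\I_A(\rho)$ for all positive $\rho\in\A$, where $\I_A(\rho)=\lim_{\eps\to0}\I_A(\rho+\eps)$ if $\rho$ is not invertible. It satisfies $\la$-CLSI if every $A\ten id_{\Mz_n}$ satisfies $\la$-FLSI.
\end{defi}

\begin{lemma}\label{pos}
If $Q$ is a Markov map, then $\Gamma_{I-Q}\ge_{cp}0$. If $A$ is a generator, then $\Gamma_A\ge_{cp}0$.
\end{lemma}

\begin{proof}
We have
\[ 2\Gamma_{I-Q}(x_j,x_k)=(x_j-Qx_j)^*(x_k-Qx_k)+\big(Q(x_j^*x_k)-Q(x_j)^*Q(x_k)\big). \]
Both terms form positive matrices, the second by the Schwarz inequality. For the second assertion, $(I-T_t)/t\to A$ as forms when $t\to0$.
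\end{proof}

\subsection{A resolvent identity}

\begin{lemma}\label{res}
Let $\rho\in\A$ be positive and invertible. For $s\ge0$ put $b=\rho+s$ and
\[ (x_1,x_2)=(b^{1/2},\,b^{-1/2}),\qquad (y_1,y_2)=(b^{-1/2},\,-b^{1/2}). \]
Then
\[ \I_A(\rho)=\int_0^\infty\sum_{j,k=1}^2\tau\big(y_j^*\,\Gamma_A(x_j,x_k)\,y_k\big)\,ds. \]
\end{lemma}

\begin{proof}
Since $x_1y_1+x_2y_2=0$, the terms $A(x_j^*)x_k$ and $x_j^*A(x_k)$ contribute nothing to the sum. Since $x_1x_2=1$ and $A(1)=0$, what remains is
\[ -\tfrac12\sum_{j,k}\tau\big(y_j^*A(x_j^*x_k)y_k\big)
 =-\tfrac12\tau\big(A(b)b^{-1}\big)-\tfrac12\tau\big(A(b^{-1})b\big)
 =-\tau\big(A(\rho)(\rho+s)^{-1}\big). \]
Now integrate, using $\tau(A(\rho))=0$ and
\[ \ln\rho=\int_0^\infty\big((1+s)^{-1}-(\rho+s)^{-1}\big)\,ds. \]
By \eqref{lip} the last integrand is $O((1+s)^{-2})$ in the graph norm of $A^{1/2}$, which justifies the exchange.
\end{proof}

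Replacing $\rho$ by $\rho+\eps$ restricts the integral to $s\ge\eps$. The limit defining $\I_A$ at a non-invertible $\rho$ is therefore monotone.

\begin{cor}[{\cite[Lemma 1.2]{GJL}}]\label{clsi}
A generator which satisfies $\la$-$\Gamma\E$ satisfies $\la$-CLSI.
\end{cor}

\begin{proof}
Let $\rho\in\A$ be positive and invertible. Lemma \ref{res}, applied to $A$ and to $I-E$, gives $\I_A(\rho)\ge\la\I_{I-E}(\rho)$. Since $\ln E\rho\in N$,
\[ \I_{I-E}(\rho)=\tau\big((\rho-E\rho)(\ln\rho-\ln E\rho)\big)=D(\rho\|E\rho)+D(E\rho\|\rho)\ge D(\rho\|E\rho). \]
Here $D(E\rho\|\rho)\ge0$ because the two arguments have the same trace. As $D(\rho\|E\rho)=\tau(\rho\ln\rho)-\tau(E\rho\ln E\rho)$ is norm continuous, $\la$-FLSI follows for all positive $\rho\in\A$. Finally, for $x,y\in\Mz_n(\A)$,
\[ \Gamma_{A\ten id}(x,y)_{pq}=\sum_i\Gamma_A(x_{ip},y_{iq}), \]
and likewise for $I-E$. So $\la$-$\Gamma\E$ passes to $A\ten id_{\Mz_n}$, and the same argument applies there.
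\end{proof}

\section{Subordination and return time}

Let $\nu\ne0$ be a positive measure on $(0,\infty)$ with $\int\min(1,t)\,d\nu(t)<\infty$, and put
\[ \phi(a)=\int(1-e^{-ta})\,d\nu(t). \]
By Bochner's subordination \cite{SSV}, each $e^{-u\phi(A)}$ is an average of the maps $T_t$. Hence $\phi(A)$ is a generator. It has the same kernel as $A$, and so the same $E$.

\begin{prop}\label{split}
Suppose that $2T_s-E$ is completely positive for some $s>0$, and that $\la=\frac12\nu([s,\infty))>0$. Then $\phi(A)$ satisfies $\la$-$\Gamma\E$. In particular, for $0<\theta<1$, the generator $A^\theta$ satisfies $\la$-$\Gamma\E$ with $\la=\frac12(1-\theta)s^{-\theta}$.
\end{prop}

\begin{proof}
For $t\ge s$ the map $Q_t=2T_t-E=T_{t-s}(2T_s-E)$ is Markov, and $I-T_t=\frac12(I-E)+\frac12(I-Q_t)$. Therefore
\[ \phi(A)-\la(I-E)=\int_{(0,s)}(I-T_t)\,d\nu(t)+\frac12\int_{[s,\infty)}(I-Q_t)\,d\nu(t). \]
By the spectral theorem this is an identity of forms on $\dom(\phi(A)^{1/2})$, with absolutely convergent integrals. The gradient form depends linearly on the generator, so the first assertion follows from Lemma \ref{pos}.

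Let $c_\theta=\int_0^\infty e^{-t}t^{-\theta}dt$. Integration by parts shows that $d\nu=\theta c_\theta^{-1}t^{-1-\theta}dt$ gives $\phi(a)=a^\theta$. Moreover $(1-\theta)c_\theta=\int_0^\infty e^{-t}t^{1-\theta}dt\le1$ by Jensen's inequality. Thus $\nu([s,\infty))=c_\theta^{-1}s^{-\theta}\ge(1-\theta)s^{-\theta}$.
\end{proof}

\section{H\"ormander systems and group representations}

It remains to find a time $s$ at which $2S_s-E$ preserves positivity. This is a question about scalar functions. As usual, $\Delta_X$ is the self-adjoint operator defined by the closure of
\[ \E(f)=\sum_j\|X_jf\|_2^2,\qquad f\in C^\infty(\M). \]
The closure is a Dirichlet form, so $S_t$ is a Markov semigroup and contracts every $L_p(\mu)$. We put $m=dl$. The letter $C$ denotes constants depending only on $\M$ and $X$.

\subsection{From flows to a Nash inequality}\label{flows}
Let $\gamma$ be a composition of a fixed number of flow maps $\exp(s_iX_{j_i})$, with $|s_i|\le s\le1$. Then, for smooth $f$ and $p=1,2$,
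\begin{equation}\label{move}
 \|f\circ\gamma\|_p\le C\|f\|_p,\qquad \|f\circ\gamma-f\|_2\le Cs\,\E(f)^{1/2}.
\end{equation}
The first bound holds because the Jacobians of the flows are bounded above and below for $|s_i|\le 1$. For a single flow, the second follows from
\[ f\circ\exp(sX_j)-f=\int_0^s(X_jf)\circ\exp(tX_j)\,dt. \]
It extends to compositions because $f\circ\gamma\circ\gamma'-f=(f\circ\gamma-f)\circ\gamma'+(f\circ\gamma'-f)$.

\begin{lemma}\label{curve}
Let $Y$ be a bracket of length $k$. There is a $C^1$ map $(u,x)\mapsto\psi_u(x)$ from $[0,1]\times\M$ to $\M$ with $\psi_0=id$ and $\partial_u\psi_u|_{u=0}=Y$, such that $\psi_u$ is a composition of a fixed number of maps $\exp(\pm u^{1/k}X_j)$.
\end{lemma}

\begin{proof}
Call a \emph{word} a family $U_sf=f\circ\gamma_s$, where $\gamma_s$ is a fixed composition of maps $\exp(\pm sX_j)$. Products and inverses of words are words. The Taylor series of a word at $s=0$ is the product of the corresponding formal series $e^{\pm sX_j}$. If $U=I+sX_j+O(s^2)$ and $V=I+s^iZ+O(s^{i+1})$ are words, then
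\[ UVU^{-1}V^{-1}-I=[U-I,V-I]\,U^{-1}V^{-1}=s^{i+1}[X_j,Z]+O(s^{i+2}). \]
By induction there is a word with Taylor series $I+s^kY+O(s^{k+1})$. For this word and smooth $f$, Taylor's theorem gives $f(\gamma_sx)=f(x)+s^kg(s,x)$, with $g$ smooth and $g(0,\cdot)=Yf$.

Put $\psi_u=\gamma_{u^{1/k}}$. With $s=u^{1/k}$,
\[ f(\psi_ux)=f(x)+u\,g(s,x),\qquad \partial_uf(\psi_ux)=g(s,x)+\frac sk\,\partial_sg(s,x). \]
The derivatives in $u$ and in $x$ are thus continuous up to $u=0$, where the former equals $Yf$.
\end{proof}

\begin{prop}\label{nash}
For $0<s\le2$ and $f\in\dom(\Delta_X^{1/2})$,
\begin{equation}\label{N}
 \|f\|_2^2\le s\,\E(f)+Cs^{-m/2}\|f\|_1^2.
\end{equation}
\end{prop}

\begin{proof}
By density we may take $f$ smooth. Fix $x_0\in\M$ and brackets $Y_1,\dots,Y_d$ of length at most $l$ which form a basis at $x_0$. With the maps $\psi^i$ given by Lemma \ref{curve}, let
\[ F_u=\psi^1_{u_1}\circ\cdots\circ\psi^d_{u_d},\qquad u\in[0,1]^d. \]
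Choose a chart at $x_0$ in which the $Y_i(x_0)$ are the unit vectors and the density of $\mu$ is bounded below. In this chart $\partial_uF_u(x_0)|_{u=0}$ is the identity matrix. By continuity there are $\delta\in(0,1]$ and a neighborhood $V$ of $x_0$ such that, for $u\in[0,\delta]^d$ and $x\in V$, the point $F_u(x)$ lies in the chart and $\|\partial_uF_u(x)-1\|\le\frac12$. Then $u\mapsto F_u(x)$ is injective on the cube, with Jacobian at least $2^{-d}$. A change of variables gives
\begin{equation}\label{cube}
 \int_{[0,\delta]^d}|f(F_ux)|\,du\le C\|f\|_1\qquad(x\in V).
\end{equation}

For $0<h\le\delta$ consider the average $f_h=h^{-d}\int_{[0,h]^d}f\circ F_u\,du$. All flows occurring in it run for a time at most $h^{1/l}$. Hence \eqref{move} and \eqref{cube} give
\[ \|f-f_h\|_2\le Ch^{1/l}\E(f)^{1/2},\qquad \|f_h\|_1\le C\|f\|_1,\qquad \sup_V|f_h|\le Ch^{-d}\|f\|_1. \]
It follows that
\[ \int_V|f|^2d\mu\le2\|f-f_h\|_2^2+2\|f_h\|_1\sup_V|f_h|\le Ch^{2/l}\E(f)+Ch^{-d}\|f\|_1^2. \]
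Sum over finitely many sets $V$ covering $\M$, and choose $h$ so that the coefficient of $\E(f)$ equals $s$. This proves \eqref{N} for $s$ up to some $s_0>0$. For $s_0\le s\le2$, use the inequality at $s_0$ and enlarge $C$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{end}
i) Let $f\in L_2$ with $\|f\|_1\le1$, and put $y(t)=\|S_tf\|_2^2$. Then $y'=-2\E(S_tf)$. For $0<t\le1$, apply \eqref{N} to $S_tf$ with $s=2t/m$. We get $y+ty'/m\le Ct^{-m/2}$, that is,
\[ (t^my)'\le Ct^{m/2-1}. \]
Integration from $0$ yields $y(t)\le Ct^{-m/2}$. By self-adjointness,
\[ \|S_t\|_{1\to\infty}\le\|S_{t/2}\|_{1\to2}^2\le Ct^{-m/2}. \]

In particular $S_1$ has a bounded kernel and is compact on $L_2$. So the spectrum of $\Delta_X$ is discrete. Let $\sigma$ be its least positive eigenvalue. Since $S_{t+2}-E=S_1(S_t-E)S_1$,
\[ \|S_{t+2}-E\|_{1\to\infty}\le\|S_1\|_{1\to2}^2\,e^{-\sigma t}. \]
Thus $t_0<\infty$. Also $t_0>0$, because $\|S_t-E\|_{1\to\infty}\ge\|S_t-E\|_{2\to2}=e^{-\sigma t}$.

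ii) If $f\in\ker\Delta_X$, then every $X_j$, and hence every bracket, annihilates $f$ in the sense of distributions. So $\ker\Delta_X$ consists of the locally constant functions, and $E$ takes the mean over each component of $\M$.

Choose $s$ with $\|S_s-E\|_{1\to\infty}\le\frac12$, and let $f\ge0$ be supported in one component. On that component $Ef\ge\|f\|_1$, and therefore
\[ 2S_sf\ge2Ef-\|f\|_1\ge Ef. \]
Elsewhere $Ef=0\le 2S_sf$. Hence $2S_s-E$ is a positive map on $L_\infty(\mu)$. It is completely positive because $L_\infty(\mu)$ is commutative, and then so is $(2S_s-E)\ten id_R$. Apply Proposition \ref{split} to $S_t\ten id_R$ and let $s$ approach $t_0$. This gives $\la$-$\Gamma\E$, and Corollary \ref{clsi} gives $\la$-CLSI. \qed

\begin{rem}
The same proof applies to $\phi(\Delta_X)$, with $\la=\frac12\nu((t_0,\infty))$, whenever this number is positive.
\end{rem}

\subsection{Group representations}
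Let $G$ be a compact connected Lie group, and let $X$ be a finite generating set of its Lie algebra, viewed as right invariant vector fields. Then $S_t$ has a kernel $k_t(gh^{-1})$. Given a strongly continuous trace preserving action $\alpha$ of $G$ on $(M,\tau)$, the transferred semigroup of \cite{GJL} is
\[ T_t=e^{-tA}=\int_Gk_t(g)\,\alpha_g\,d\mu(g). \]

\begin{cor}
For every such action and every $0<\theta<1$, the generator $A^\theta$ satisfies $\la$-$\Gamma\E$ and $\la$-CLSI with the constant of Theorem \ref{main}.
\end{cor}

\begin{proof}
We have $\|k_t-1\|_\infty\to0$, so the conditional expectation for $T_t$ is $E=\int\alpha_g\,d\mu(g)$. If $\|k_s-1\|_\infty\le\frac12$, then $2T_s-E=\int(2k_s(g)-1)\alpha_g\,d\mu(g)$ is completely positive. Conclude as above.
\end{proof}

\section{Density in matrix algebras}

In \cite{GJL} the next result is deduced from Theorem \ref{main} by attaching a compact Lie group to a generator. It can be proved without any geometry. See \cite{JW} for a general criterion for comparing gradient forms in finite dimension, and \cite{GR} for quantitative return times.

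\begin{theorem}
Let $A$ be a generator on $\Mz_n$.
\begin{enumerate}
\item[i)] For $\eps>0$, $A+\eps(I-E)$ is a generator satisfying $\eps$-$\Gamma\E$ and $\eps$-CLSI.
\item[ii)] For $0<\theta<1$, $A^\theta$ satisfies $\la$-$\Gamma\E$ and $\la$-CLSI for some $\la>0$.
\end{enumerate}
In particular, the generators satisfying both conditions with some positive constant are dense among all self-adjoint Markov generators on $\Mz_n$.
\end{theorem}

\begin{proof}
i) The operator $A+\eps(I-E)$ generates $e^{-\eps t}T_t+(1-e^{-\eps t})E$, whose fixed point algebra is again $N$. Its gradient form is $\Gamma_A+\eps\Gamma_{I-E}$. Now use Lemma \ref{pos} and Corollary \ref{clsi}.

ii) Write $T_t(x)=\sum_iw_i^*xw_i$. For $x\in N$,
\[ \sum_i[x,w_i]^*[x,w_i]=T_t(x^*x)-T_t(x^*)x-x^*T_t(x)+x^*x=0, \]
so $w_i\in N'$. Fix a basis $(v_j)$ of $N'$. Then $T_t(x)=\sum_{j,k}c_{jk}(t)v_j^*xv_k$ for a unique matrix $c(t)\ge0$. As $t\to\infty$, $c(t)$ tends to the matrix $c$ which represents
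\[ E(x)=\int_{U(N')}u^*xu\,du. \]
This matrix is positive definite, since the unitaries span $N'$. For large $s$ we have $2c(s)-c\ge0$, so $2T_s-E$ is completely positive. Apply Proposition \ref{split} and Corollary \ref{clsi}.
\end{proof}

\section{Deviation inequalities}

Talagrand's inequality, in the form considered in \cite[Section 6]{GJL}, can also be proved without derivations. We integrate along the semigroup, as in \cite{OV,CM}.

\begin{prop}\label{tal}
Let $A$ satisfy $\la$-FLSI, and let $f=f^*\in\A$ satisfy $Ef=0$ and $\Gamma_A(f,f)\le1$. For every positive $\rho\in M$ of trace one,
\[ |\tau(\rho f)|\le2\sqrt{D(\rho\|E\rho)/\la}. \]
Consequently, for nonzero projections $e_1,e_2$ and $h\ge0$,
\[ \Big|\frac{\tau(e_1f)}{\tau(e_1)}-\frac{\tau(e_2f)}{\tau(e_2)}\Big|\ge h
\quad\Longrightarrow\quad\tau(e_1)\tau(e_2)\le e^{-\la h^2/8}. \]
\end{prop}

\begin{proof}
Let $\sigma\in\A$ be positive, invertible and of trace one, and put $w=\sigma^{1/2}$. Expanding the gradient forms gives
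\[ \tau(fA(\sigma))=\tau(w\,\Gamma_A(f,w))+\tau(\Gamma_A(w,f)\,w). \]
By Lemma \ref{pos} and the Cauchy--Schwarz inequality,
\begin{equation}\label{speed}
 |\tau(fA(\sigma))|^2\le4\,\tau(w\Gamma_A(f,f)w)\,\tau(\Gamma_A(w,w))\le4\tau(wA(w))\le\I_A(\sigma).
\end{equation}
The last step is the Stroock--Varopoulos inequality, whose proof we recall. If $\sigma=\sum_ia_ip_i$ has finite spectrum, with spectral projections $p_i$, then
\[ \tau\big(F(\sigma)\,(I-T_t)(G(\sigma))\big)=\frac12\sum_{i,j}\tau(p_iT_t(p_j))\,(F(a_i)-F(a_j))(G(a_i)-G(a_j)). \]
The weights are nonnegative, and $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$. This proves the last step with $I-T_t$ in place of $A$. Remove the restriction on the spectrum by norm approximation, divide by $t$, and let $t\to0$.

We may assume that $\rho$ is invertible and $\rho\neq E\rho$. The function $H(t)=D(T_t\rho\|E\rho)$ is positive, and $-H'(t)=\I_A(T_t\rho)\ge\la H(t)$ for $t>0$. Since $\tau(fT_t\rho)\to\tau(fE\rho)=0$, inequality \eqref{speed} gives
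\[ |\tau(\rho f)|\le\int_0^\infty\sqrt{-H'(t)}\,dt\le\int_0^\infty\frac{-H'(t)}{\sqrt{\la H(t)}}\,dt\le2\sqrt{H(0)/\la}. \]
For $\rho_i=e_i/\tau(e_i)$ we have $D(\rho_i\|E\rho_i)\le-\ln\tau(e_i)$. Hence
\[ h^2\le2|\tau(\rho_1f)|^2+2|\tau(\rho_2f)|^2\le-\frac8\la\ln\big(\tau(e_1)\tau(e_2)\big).\qedhere \]
\end{proof}

\begin{cor}
Let $X$, $\theta$ and $\la$ be as in Theorem \ref{main}. For all $k$ and $n$, the conclusions of Proposition \ref{tal} hold with this $\la$ for the semigroup $(e^{-t\Delta_X^\theta})^{\ten k}\ten id$ on $L_\infty(\M^k;\Mz_n)$.
\end{cor}

\begin{proof}
We repeat the tensorization argument of \cite{GJL}. Let $E_j$ act as $E$ in the $j$-th variable. Telescoping and the data processing inequality give
\[ D(\rho\|E_1\cdots E_k\rho)=\sum_jD(E_1\cdots E_{j-1}\rho\|E_1\cdots E_j\rho)\le\sum_jD(\rho\|E_j\rho). \]
Apply Theorem \ref{main} to each term, with $R=L_\infty(\M^{k-1};\Mz_n)$. The Fisher information is additive in the generator, so the product semigroup satisfies $\la$-FLSI.
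\end{proof}

\end{document}
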